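# A Short Proof of Invariance for Multiproposal Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Multiproposal Elliptical Slice Sampling (Senn et al., 2026) leaves its target distribution invariant. The proof is an induction that examines only the first batch of proposed angles: 1) if some of them are valid, they are exchangeable with the current angle, and 2) if none is, they cut the bracket into pieces on which the same problem starts again. No path densities or reverse moves are needed. The argument covers every number of proposals and every doubly stochastic transition matrix. The same induction shows that the update terminates almost surely in stationarity, so the likelihood need only be measurable.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods for Bayesian inference rely on updates that preserve the posterior distribution. For a Metropolis–Hastings update this property is checked in a line. Self-tuning methods are harder to check, since one update may contain an unbounded number of trials, each adapted to the failure of the earlier ones.

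An important example is Elliptical Slice Sampling (ESS; Murray et al., 2010), which applies to posteriors

$$
\pi(dx)\propto L(x)\,\mathcal N(dx;\mu,\Sigma),\qquad x\in\mathbb R^n. \tag{1}
$$

Throughout, $L:\mathbb R^n\to[0,\infty)$ is a Borel function with finite, positive integral under the prior. ESS draws a random ellipse through the current state and searches along it with the shrinkage procedure of Neal (2003). Multiproposal Elliptical Slice Sampling (MESS), due to Senn et al. (2026), tries $M$ angles at a time and chooses among the valid ones with a doubly stochastic matrix. Their main result, Proposition 2.1, is that MESS preserves $\pi$. They prove it by matching each complete run of the search with a reversed run and comparing the two densities.

In this article, we prove the result without describing a complete run. A rejected batch of angles partitions the bracket without reference to the current angle, which only selects the piece where the search continues. A uniform distribution conditioned on one piece is again uniform, so induction takes care of everything after the first batch.

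Section 2 states the result and derives it from two lemmas, whose short proofs are in Appendices A and B. Section 3 comments on its scope, Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2 Multiproposal Elliptical Slice Sampling

We recall the update of Senn et al. (2026), writing its loop as a recursion, and then establish its validity.

### 2.1 The update

Given the current state $x$, draw independently $\nu\sim\mathcal N(\mu,\Sigma)$, $y\sim\mathcal U(0,L(x)]$ and $\alpha\sim\mathcal U(0,2\pi]$. They define an ellipse and a set of *valid* angles,

$$
\begin{aligned}
e(t)&=\mu+(x-\mu)\cos(t-\alpha)+(\nu-\mu)\sin(t-\alpha),\\
S&=\{t\in(0,2\pi]:L(e(t))\ge y\}.
\end{aligned} \tag{2}
$$

Note that $e(\alpha)=x$ and $\alpha\in S$. The new state is $\widetilde x=e(\theta)$, where $\theta=\mathrm{Shrink}((0,2\pi],\alpha)$ is computed by Algorithm 1. A *bracket* is an interval $(a,b]\subseteq(0,2\pi]$.

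> **Algorithm 1.** $\mathrm{Shrink}(I,\alpha)$, for a bracket $I=(a,b]$ and $\alpha\in S\cap I$.
>
> 1. Draw a batch $\varphi_1,\dots,\varphi_M$ of independent uniform angles on $I$, and set $\mathcal A=\{j:\varphi_j\in S\}$.
> 2. If $\mathcal A\ne\emptyset$, sort $\alpha$ and $(\varphi_j)_{j\in\mathcal A}$ into an increasing vector $\psi^\uparrow=(\psi_{(1)},\dots,\psi_{(B)})$. Let $r$ be the position of $\alpha$, draw $s$ with probability $P_{rs}$, and return $\psi_{(s)}$.
> 3. Otherwise, return $\mathrm{Shrink}((a',b'],\alpha)$.

The bracket $(a',b']$ and the matrix $P$ are specified next.

**Definition 2.1 (Shrinking rule).** The new endpoints are

$$
a'=\max\bigl(\{a\}\cup\{\varphi_j:\varphi_j<\alpha\}\bigr),\qquad
b'=\min\bigl(\{b\}\cup\{\varphi_j:\varphi_j\ge\alpha\}\bigr).
$$

In words, the batch cuts $I$ into brackets, and the one containing $\alpha$ is kept.

**Definition 2.2 (Transition matrix).** The matrix $P$ is a doubly stochastic $B\times B$ matrix, given as a measurable function of $\psi^\uparrow$ and, possibly, of the points $e(\psi_{(1)}),\dots,e(\psi_{(B)})$.

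**Proposition 2.1 (Invariance).** *Let $M\ge1$ and let $P$ be as in Definition 2.2. If $x\sim\pi$, then the MESS update terminates almost surely and $\widetilde x\sim\pi$.*

### 2.2 Validity of the update

The proof has two parts. First, Algorithm 1 turns a uniform valid angle into a uniform valid angle. Second, in stationarity $\alpha$ is a uniform valid angle, given the ellipse and the level $y$.

For the first part, fix a Borel set $S\subseteq(0,2\pi]$ and let $P$ be a fixed function of $\psi^\uparrow$ alone. Write $|\cdot|$ for Lebesgue measure. Let $k\le\infty$ be the number of batches drawn by $\mathrm{Shrink}(I,\alpha)$ and let $\theta$ be its output. For $N\ge0$, set

$$
\theta_N=\begin{cases}\theta&\text{if }k\le N,\\ \alpha&\text{if }k>N.\end{cases}
$$

In both lemmas, $I$ is any bracket with $|S\cap I|>0$.

**Lemma 2.1 (Uniformity).** *If $\alpha$ is uniform on $S\cap I$, then so is $\theta_N$, for every $N\ge 0$.*

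**Lemma 2.2 (Termination).** *If $\alpha$ is uniform on $S\cap I$, then $\mathbb E[k]\le |I|/|S\cap I|$.*

Both follow by conditioning on the first batch; see Appendices A and B. For the second part we use the coordinates of Murray et al. (2010, Section 2.1).

*Proof of Proposition 2.1.* Define $w=(w_1,w_2)$ by

$$
w_1=(x-\mu)\cos\alpha-(\nu-\mu)\sin\alpha,\qquad
w_2=(x-\mu)\sin\alpha+(\nu-\mu)\cos\alpha. \tag{3}
$$

The ellipse in (2) is then $e(t)=e_w(t):=\mu+w_1\cos t+w_2\sin t$. Hence, given $(w,y)$, the set $S$ is fixed and $P$ is a function of $\psi^\uparrow$ alone.

The factor $L(x)$ in (1) cancels the density $1/L(x)$ of $y$, so the law of $(x,\nu,y,\alpha)$ is proportional to

$$
\mathbb I\{0<y\le L(x)\}\;\mathcal N(dx;\mu,\Sigma)\,\mathcal N(d\nu;\mu,\Sigma)\,dy\,d\alpha .
$$

For each fixed $\alpha$, the map (3) takes two independent $\mathcal N(\mu,\Sigma)$ vectors to two independent $\mathcal N(0,\Sigma)$ vectors, as their means and covariances show. Since $x=e_w(\alpha)$, the law of $(w,y,\alpha)$ is proportional to

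$$
\mathbb I\{0<y\le L(e_w(\alpha))\}\;\mathcal N(dw_1;0,\Sigma)\,\mathcal N(dw_2;0,\Sigma)\,dy\,d\alpha .
$$

Thus $|S|>0$ almost surely and, given $(w,y)$, the angle $\alpha$ is uniform on $S$.

Apply the lemmas with $I=(0,2\pi]$, conditionally on $(w,y)$. By Lemma 2.2, almost surely $k<\infty$, and so $\theta_N=\theta$ for all large $N$. By Lemma 2.1, $\theta$ is therefore uniform on $S$. It follows that $\widetilde x=e_w(\theta)$ has the same law as $e_w(\alpha)=x$. ∎

## 3 Transition matrix and state space

Definition 2.2 includes the uniform, angular and Euclidean matrices of Senn et al. (2026). The Euclidean matrix is the reason for allowing dependence on the points $e(\psi_{(r)})$. Their requirement of a zero diagonal is not needed for invariance.

**Remark 3.1 (Reversibility).** If $P$ is always symmetric, as for the uniform choice, then MESS is reversible. To see this, run the induction of Appendix A with the claim that $(\alpha,\theta_N)$ and $(\theta_N,\alpha)$ have the same law. In Case 1 the pair of positions $(r,s)$ has the symmetric law $P_{rs}/B$, and Case 2 is again the induction hypothesis. Then let $N\to\infty$ and apply $e_w$ to both angles.

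**Remark 3.2 (Infinite dimensions).** The proof uses no Lebesgue density on the state space. It holds unchanged for a Gaussian prior on a separable Hilbert space.

## 4 Related validity proofs

Neal (2003) justifies the shrinkage procedure by observing that a move and its reverse can pass through the same rejected points with the same density. Murray et al. (2010) adapt this reasoning to ESS, and Heiner et al. (2024) to quantile slice sampling. These arguments treat one proposal at a time.

The only earlier proof for general $M$ that we know of is that of Senn et al. (2026), which follows the same route. It requires the joint density and support of a whole run, a reversing transformation with unit Jacobian, a lemma on the ordering and flipping of nested brackets, and a lemma showing that the support is preserved. None of these is used here. Applying a doubly stochastic matrix to the *sorted* angles is their idea, and it is what makes Case 1 of Appendix A work.

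The closest argument to ours is that of Hasenpflug et al. (2025), who prove reversibility of single-proposal ESS on Hilbert spaces. They construct an auxiliary Markov chain of brackets and proposals, show that the starting angle is uniform on the valid part of the current bracket given the history of that chain (their Lemma 2.5), and sum over the values of a stopping time. Case 2 of Appendix A is a one-step form of their conditional uniformity. Because our induction removes the first batch, it only has to condition a uniform variable on a fixed interval, and the auxiliary chain and the sum are not needed.

Termination is asserted by Senn et al. (2026) for continuous likelihoods, and a reader who grants it can skip Lemma 2.2. For ESS with a positive, lower semicontinuous likelihood, Hasenpflug et al. (2025) prove termination from every starting point. Their Example 2.2 shows that it can fail at exceptional points for general $L$. Proposition 2.1 shows that such points always form a $\pi$-null set.

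## 5 Concluding remarks

We derived the invariance of MESS from two facts about a single batch: valid angles are exchangeable with the current angle, and a rejected batch partitions the bracket independently of it. The second fact also gives termination. The argument concerns validity only, and does not address the dimension-robust mixing observed by Senn et al. (2026).

## A Proof of Lemma 2.1

We use induction on $N$, for all brackets at once. For $N=0$ we have $\theta_0=\alpha$. Let $N\ge1$, and note that the first batch is independent of $\alpha$. It suffices to show that $\theta_N$ and $\alpha$ have the same conditional law in each of the following two cases.

*Case 1: some angle is valid.* Condition on the index set $\mathcal A\neq\emptyset$ of the first batch. Then $\alpha$ and $(\varphi_j)_{j\in\mathcal A}$ are $B$ independent uniform points of $S\cap I$, almost surely distinct. So, given also $\psi^\uparrow$, the position of $\alpha$ is uniform on $\{1,\dots,B\}$. The position of $\theta_N$ is uniform too, since it equals $s$ with probability $\frac1B\sum_rP_{rs}=\frac1B$.

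*Case 2: no angle is valid.* Condition on the batch, which cuts $I$ into fixed brackets, and then on which of these, say $J$, contains $\alpha$. Almost surely $|S\cap J|>0$, and $\alpha$ is now uniform on $S\cap J$. The algorithm continues as $\mathrm{Shrink}(J,\alpha)$ with $N-1$ batches left. By the induction hypothesis, $\theta_N$ is also uniform on $S\cap J$. ∎

## B Proof of Lemma 2.2

We show that $\mathbb E[\min(k,N)]\le|I|/|S\cap I|$ by the same induction, the case $N=0$ being trivial. Put $p=|S\cap I|/|I|$. The first batch has no valid angle with probability $(1-p)^M\le 1-p$. Given such a batch, $\alpha$ lies in the piece $J$ with probability $|S\cap J|/|S\cap I|$, and is then uniform on $S\cap J$. By the induction hypothesis, the number of further batches, capped at $N-1$, has conditional mean at most

$$
\sum_{J:\,|S\cap J|>0}\frac{|S\cap J|}{|S\cap I|}\cdot\frac{|J|}{|S\cap J|}\le\frac1p .
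$$

Hence $\mathbb E[\min(k,N)]\le1+(1-p)/p=1/p$, which completes the induction. Letting $N\to\infty$ gives $\mathbb E[k]\le 1/p$ by monotone convergence. ∎
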